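\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}

\title{A Short Proof of Exponential Convergence\\ for Infinite-Metric GP Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the exponential regret bound of Kawaguchi, Kaelbling and Lozano-P\'erez for the IMGPO algorithm. Every iteration divides a cell near the optimizer, and each depth has boundedly many such cells, so the bound follows by counting. The proof needs \emph{no} waiting times, \emph{no} induction on the depth and \emph{no} near-optimality dimension. It yields the original inequality with an explicit constant. Like the original proof, it treats the balls of the unknown semi-metric as norm balls. Two examples show that the theorem is false without a condition on these balls, and that its constant must grow exponentially with the look-ahead parameter, as ours does.
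\end{abstract}

\section{Introduction}

Suppose that we wish to maximize a deterministic function $f$ on a cube $\Omega\subset\mathbb R^D$, and that we can access $f$ only by evaluating it. After $N$ evaluations, the \emph{simple regret} is $r_N=\sup_\Omega f-f(x^+)$, where $x^+$ is the best point evaluated.

Bayesian optimization guides the search with a Gaussian process (GP) model of $f$. De Freitas et al.\ \cite{defreitas} obtained exponentially small regret by sampling on ever finer lattices. Wang et al.\ \cite{bamsoo} replaced the lattices by a search tree and proved a polynomial rate. Kawaguchi, Kaelbling and Lozano-P\'erez \cite{imgpo} then introduced a tree search called Infinite-Metric GP Optimization (IMGPO), and their main theorem is an exponential regret bound for it. Their proof, the only one we know of, first treats an abstract family of partitions under three auxiliary assumptions. It combines a packing lemma with a telescoping estimate of waiting times, derives an implicit regret bound, and solves that bound in terms of the near-optimality dimension. It then checks the auxiliary assumptions and argues that the dimension is zero.

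In this paper, we prove the theorem directly, from a union bound, one observation about a single iteration, and a comparison of volumes. The whole proof consists of Lemma~\ref{lem:gp} and Section~\ref{app:proof} of the supplementary material. The examples in Section~\ref{app:examples} play no part in it. They show that our reading of the statement is forced.

\section{Gaussian Process Optimization}

Given the evaluations made so far, a GP model assigns to $f(x)$ a normal distribution with some mean $\mu(x)$ and standard deviation $\sigma(x)$. IMGPO consults the model only through an upper confidence bound (UCB). Fix $\eta\in(0,1)$. The $M$-th request for a UCB returns
\[
\U(x)=\mu(x)+\varsigma_M\,\sigma(x),\qquad \varsigma_M=\sqrt{2\ln\bigl(\pi^2M^2/(12\eta)\bigr)},
\]
where we take $\varsigma_M=0$ if the logarithm is negative.

Probability has the same meaning as in \cite{imgpo}: at each request, the law of $f(x)$ given the history is $\mathcal N(\mu(x),\sigma(x)^2)$. This is a fact when $f$ is drawn from a fixed prior that the algorithm uses. When hyperparameters are refitted, it is the subjective interpretation adopted in \cite{imgpo}.

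\section{Infinite-Metric GP Optimization}

\subsection{Overview}

The algorithm works on a ternary tree of closed boxes, which we call \emph{cells}. The root is $\Omega$ and has depth $0$. The children of a cell are obtained by trisecting a longest side. The search exploits a bound on $f$ that it is never told.

\begin{assum}\label{as:one}
(Unknown bound) For some maximizer $x^*$ and some finite semi-metric $\ell$, every $x\in\Omega$ satisfies $f(x^*)-f(x)\le\ell(x,x^*)$.
\end{assum}

Fix a nested sequence of cells that contain $x^*$, one at each depth. We call them \emph{optimal}, and write $c_h^*$ for the center of the one at depth $h$. Let $2\beta$ be the side of $\Omega$. A cell of depth $h$ has volume $(2\beta)^D3^{-h}$ and longest side $2\beta\,3^{-\lfloor h/D\rfloor}$. Hence each of its points $x$ and its center $c$ satisfy
\begin{equation}\label{eq:width}
\|x-c\|_\infty\le w_h:=3\beta\cdot 3^{-h/D}.
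\end{equation}

\subsection{Description of Algorithm}

We restate Algorithm 1 of \cite{imgpo}. Each leaf of the current tree stores a value $g$. This is either the true value of $f$ at its center or a \emph{placeholder}, namely a UCB computed there earlier. Initially the root is the only leaf, its center is evaluated, $f^+$ is that value, and $\Xi=1$. A positive integer $\Xi_{max}$ limits the look-ahead. Each iteration $t=1,2,\dots$ makes three passes through the occupied depths, in increasing order.

\begin{description}
\item[Select.] At each depth, take a leaf with the largest $g$. If its value is below that of a shallower candidate, go to the next depth. Otherwise, if it holds a true value, make it the \emph{candidate} of this depth. If it holds a placeholder, replace that by the true value and repeat at this depth.

\item[Screen.] Consider each candidate in turn, and suppose that the next candidate is $\xi\le\min(\Xi,\Xi_{max})$ levels deeper. Compute $\U$ at the centers of all subcells $\xi$ levels below the former. If all these UCBs are less than the value of the latter, discard the former and end the pass.

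\item[Divide.] Divide each remaining candidate, unless an evaluation made earlier in this pass exceeds its value. The middle child inherits the value. At the center of each other child, compute $\U$. If $\U\ge f^+$, evaluate $f$ there and update the running maximum $f^+$. Otherwise store $\U$ as a placeholder.
\end{description}

Afterwards $\Xi$ becomes $\Xi+4$ if $f^+$ increased, and $\max(\Xi-\frac12,1)$ if it did not. The GP hyperparameters may then be refitted.

Let $N_{gp}$ be the current number of placeholders, and let $\Xi_n\le\Xi_{max}$ be the largest $\xi$ used so far (zero if there is none). The sum $N+N_{gp}$ starts at $1$, increases by $2$ with each division, and is otherwise unchanged.

\subsection{Relationship to Previous Analyses}

IMGPO builds on DIRECT \cite{direct}, SOO \cite{soo} and BaMSOO \cite{bamsoo}. The idea of charging each iteration to a near-optimal cell comes from Munos's analysis of SOO \cite{soo}, and it also underlies \cite{imgpo} and the later work of Tran-The et al.\ \cite{boo}. Grill et al.\ \cite{poo} and Bartlett et al.\ \cite{sequool} count the cells that contain a good point, instead of packing $\ell$-balls, and we do the same. Valko et al.\ \cite[Section 5]{stosoo} show that envelopes of the same order around $x^*$ give bounded packing numbers in a doubling space. They also give an example with mismatched envelopes, which is the mechanism behind our Proposition~\ref{prop:shape}. Paying for a shift in depth by a ratio of volumes appears in \cite{logo}, and the union bound is that of Srinivas et al.\ \cite{srinivas}.

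Our addition is Lemma~\ref{lem:step}. It follows a single threshold value through the three passes, and never asks why the optimal cell was passed over or for how long. In particular, it does not analyze the UCBs computed in Screen.

\section{Analysis}

We now state the theorem and discuss its hypotheses. All proofs are in the supplementary material. Definition~\ref{def:loss} and Assumption~\ref{as:two} are those of \cite{imgpo}.

\begin{defn}\label{def:loss}
(Exploration loss) Let $\rho_t$ count the divisions in iteration $t$, and put $\bar\rho_t=\max_{1\le s\le t}\frac1s\sum_{\tau=1}^s\rho_\tau$.
\end{defn}

\begin{defn}
(Rival) A cell of depth $j$ is a \emph{rival} if it contains a point $y$ with $f(y)\ge f(c_h^*)$ for some depth $h\ge j-\Xi_{max}$.
\end{defn}

\begin{assum}\label{as:two}
For $x^*$ and $\ell$ as in Assumption~\ref{as:one}, there are $L,\alpha>0$, $p\ge1$ and $\theta\in(0,1)$ such that, for all $x,x'\in\Omega$,
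\[
\text{(i)}\ \ \ell(x,x')\le L\|x-x'\|_p^\alpha,\qquad\qquad
\text{(ii)}\ \ f(x^*)-f(x)\ge\theta\,\ell(x,x^*).
\]
\end{assum}

Theorem 1 of \cite{imgpo} contains a constant $C$, independent of $N$, whose role is to bound the number of near-optimal cells at each depth. Its existence is derived there by applying the volume formula for $p$-norm balls to $\ell$-balls, that is, by treating $\ell$ as a power of a norm. For the same purpose, we need only that
\begin{equation}\label{eq:shape}
b_1\|x-x^*\|_\infty^a\le\ell(x,x^*)\le b_2\|x-x^*\|_\infty^a\qquad(x\in\Omega)
\end{equation}
for some $a,b_1,b_2>0$. For $\ell(x,x')=L\|x-x'\|_p^\alpha$, this holds with $a=\alpha$, $b_1=L$ and $b_2=LD^{\alpha/p}$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:one} and~\ref{as:two} hold, let $C\ge3$ bound the number of rivals at each depth, and put $\lambda=3^{-\alpha/(2CD\bar\rho_t)}<1$. With probability at least $1-\eta$, throughout every iteration $t$ of IMGPO,
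\begin{equation}\label{eq:main}
r_N\le L(3\beta D^{1/p})^\alpha\exp\left(-\alpha\left[\frac{N+N_{gp}}{2CD\bar\rho_t}-\Xi_n-2\right]\ln3\right)=O\bigl(\lambda^{N+N_{gp}}\bigr).
\end{equation}
Under \eqref{eq:shape}, one can take $C=3^{\Xi_{max}}(9K)^D$, where $K=(b_2/(\theta b_1))^{1/a}$.
\end{theorem}

Inequality \eqref{eq:main} is exactly the inequality of \cite[Theorem 1]{imgpo}. Neither the rivals nor the event of probability $1-\eta$ depend on $(L,\alpha,p)$, so the bound holds for all admissible triples at once.

\begin{remark}
(The effect of the shape of $\ell$) Assumption~\ref{as:two}(i) bounds $\ell$ only from above, so it does not justify the volume formula used in \cite{imgpo}. No other argument can close this gap. Proposition~\ref{prop:shape} shows that under Assumptions~\ref{as:one} and~\ref{as:two} alone, \eqref{eq:main} can fail for every finite $C$.
\end{remark}

\begin{remark}
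(The effect of the look-ahead) For $\ell(x,x')=L\|x-x'\|_p^\alpha$, our constant is $3^{\Xi_{max}}(\theta\nu)^{-D/\alpha}$ with $\nu=3^{-2\alpha}D^{-\alpha/p}$. The proof in \cite{imgpo} suggests $\lceil(\theta\nu)^{-D}\rceil$. The exponent $D/\alpha$ reflects how the volume of an $\ell$-ball scales with its radius. The factor $3^{\Xi_{max}}$ pays for a case omitted there: a non-optimal candidate can be discarded repeatedly, and keep the optimal cell from being selected. By Proposition~\ref{prop:look}, this dependence on $\Xi_{max}$ is necessary up to a factor $O(\Xi_{max})$.
\end{remark}

\begin{remark}
(The effect of screening) The proof uses the GP only to know that placeholders do not underestimate $f$. It therefore survives if the UCB comparison in Screen is replaced by any other test. It does use that Screen ends after one discard, as the \textbf{break} in Algorithm 1 of \cite{imgpo} prescribes. The informal description in that paper allows several discards in one iteration. That variant need not converge, as we show at the end of Section~\ref{app:examples}.
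\end{remark}

\section{Conclusion}

The regret bound of IMGPO is an instance of the pigeonhole principle. Each iteration uses up a rival that is not much deeper than the optimal leaf, and each depth has at most $C$ rivals. The depth of the optimal leaf therefore grows linearly with the number of iterations. It would be interesting to find a screening rule with a comparable saving in evaluations but without the exponential cost in $\Xi_{max}$.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Supplementary Material}
\setcounter{subsection}{0}

We begin with the only probabilistic step. Let $\E$ be the event that every UCB requested during the run satisfies $\U(x)\ge f(x)$. On $\E$, the value $g$ of a leaf is always at least the value of $f$ at its center.

\begin{lemma}\label{lem:gp}
(Confidence bound) $\Pr(\E)\ge1-\eta$.
\end{lemma}

\begin{proof}
Given the history, the $M$-th UCB fails with probability at most $\frac12e^{-\varsigma_M^2/2}\le6\eta/(\pi^2M^2)$, by the Gaussian tail bound. These numbers sum to $\eta$.
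\end{proof}

\subsection{Proof of the Regret Bound}\label{app:proof}

\begin{lemma}\label{lem:step}
(One rival per iteration) On $\E$, an iteration that starts with the optimal leaf at depth $h$ divides a rival of depth at most $h+\Xi_n$, where $\Xi_n$ is taken at the end of that iteration.
\end{lemma}

\begin{proof}
Call a value \emph{good} if it is at least $f(c_h^*)$. The optimal leaf holds a good value. Hence Select produces a good candidate of depth at most $h$: the best leaf at depth $h$ either becomes a candidate or is beaten by a shallower one. Candidates hold true values, and these are nondecreasing in depth.

If Screen discards this candidate, then the next one is at most $\Xi_n$ levels deeper, is also good, and survives because the pass ends. So a good candidate of depth at most $h+\Xi_n$ reaches Divide.

Either that candidate is divided, or a larger value has just been found inside a shallower cell that was divided. In both cases, a divided cell of depth at most $h+\Xi_n$ contains a point where $f$ is good. This cell is a rival.
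\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\E$, and let $h$ be the depth of the optimal leaf at the start of iteration $t$. Neither that depth nor $\Xi_n$ ever decreases, and no cell is divided twice. By Lemma~\ref{lem:step}, the earlier iterations have divided $t-1$ distinct rivals of depth at most $h+\Xi_n$. Depth $0$ has only one cell, so $t-1\le1+C(h+\Xi_n)$. Moreover $N+N_{gp}\le1+2t\bar\rho_t$ and $\bar\rho_t\ge\rho_1=1$. Since $C\ge3$,
\begin{equation}\label{eq:count}
\frac{N+N_{gp}}{2\bar\rho_t}\le t+\frac12\le C(h+\Xi_n+1).
\end{equation}
The parent of the optimal leaf has been divided, so its center has been evaluated (if $h=0$, use the center of the root). By \eqref{eq:width} and Assumptions~\ref{as:one} and~\ref{as:two}(i),
\[
r_N\le L\bigl(D^{1/p}w_{h-1}\bigr)^\alpha=L(3\beta D^{1/p})^\alpha\,3^{-\alpha(h-1)/D}.
\]
By \eqref{eq:count} and $D\ge1$, we have $(h-1)/D\ge(N+N_{gp})/(2CD\bar\rho_t)-\Xi_n-2$. This proves \eqref{eq:main}, whose last expression follows from $\Xi_n\le\Xi_{max}$.

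It remains to count the rivals of depth $j$ under \eqref{eq:shape}. Each contains a point $y$ with $f(y)\ge f(c_i^*)$ for some $i\ge j-\Xi_{max}$, and so
\[
\theta b_1\|y-x^*\|_\infty^a\le f(x^*)-f(y)\le f(x^*)-f(c_i^*)\le b_2w_i^a.
\]
Thus $\|y-x^*\|_\infty\le R:=Kw_{j-\Xi_{max}}$. As $K\ge1$, the sides of the rival are at most $2w_j\le2R$, so it lies in the cube of side $6R$ centered at $x^*$. Cells of equal depth have disjoint interiors. The number of rivals is therefore at most
\[
\frac{(6R)^D}{(2\beta)^D3^{-j}}=3^{\Xi_{max}}(9K)^D.\qedhere
\]
\end{proof}

\subsection{Necessity of the Conditions}\label{app:examples}

In this section, $\Omega=[0,1]$ and $\eta<\frac12$. Let $G$ be a centered GP with kernel $e^{-(x-x')^2/2}$, whose paths are almost surely continuously differentiable. In each example $f$ is a GP built from $\epsilon G$, and the algorithm uses its true prior. Let $\E'$ be the event that $\E$ holds and that $|\epsilon G|,|\epsilon G'|\le\frac12$ on $\Omega$. As $\epsilon\to0$, we have $\Pr(\E')\ge1-\eta-o(1)$, which eventually exceeds $\eta$. We use one further consequence of Select: on $\E$, the value of a candidate is at least the true value of every leaf that is no deeper.

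\begin{proposition}\label{prop:shape}
For every $\Xi_{max}$, there is a GP prior under which the following has probability greater than $\eta$. Assumptions~\ref{as:one} and~\ref{as:two} hold with $L=6$, $\alpha=1$ and $\theta=\frac13$, and for every finite $C>0$ the bound \eqref{eq:main} fails at some iteration.
\end{proposition}

\begin{proof}
For $m\ge1$, let $J_m=[2\cdot3^{-m},3^{1-m}]$, which is a cell of depth $m$. Put $A=\{0\}\cup\bigcup_mJ_m$ and
\[
f(x)=-(1+\epsilon G(x))\,x^2-\operatorname{dist}(x,A).
\]
Work on $\E'$. Then $f$ is $5$-Lipschitz, $f(0)=0$ and $f(x)\le-x^2/2$. So the assumptions hold with $x^*=0$ and $\ell(x,x')=|f(x)-f(x')|+|x-x'|^2$.

Let $m\ge4$ and $h=2m-4$. The center of $[0,3^{-h}]$ is at distance $3^{-h}/6$ from $A$, so its value is less than $-3^{-h}/6$. On $J_m$ we have $f\ge-\frac32\,3^{2-2m}=-3^{-h}/6$. If $[0,3^{-h}]$ is a candidate, then $J_m$ is a union of leaves, and by this comparison none of them has depth at most $h$. All $3^{m-4}$ subcells of $J_m$ of depth $h$ must then have been divided, each in a different earlier iteration. Hence $[0,3^{-h}]$ is still undivided at the end of iteration $t=3^{m-4}$. At that time every evaluated point is at least $3^{-h}/2$, and so
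\[
r_N\ge9^{-h}/8=(9t)^{-4}/8.
\]

On the other hand, $1\le\rho_\tau\le\tau$ for every $\tau$. With $S=\sum_{\tau\le t}\rho_\tau\ge t$, this gives $\bar\rho_t\le\max_s\min(s,S/s)\le\sqrt S$. Hence $(N+N_{gp})/(2\bar\rho_t)\ge\sqrt S\ge\sqrt t$, and \eqref{eq:main} would imply $r_N=O(3^{-\sqrt t/C})$. This is false for large $m$.
\end{proof}

\begin{proposition}\label{prop:look}
For every $k=\Xi_{max}$, there is a GP prior under which the following has probability greater than $\eta$. Assumptions~\ref{as:one} and~\ref{as:two} hold with $\ell(x,x')=13|x-x'|$, $L=13$, $\alpha=1$ and $\theta=\frac1{26}$, and \eqref{eq:main} fails for every positive $C\le3^k/(k+6)$.
\end{proposition}

\begin{proof}
Let $f(x)=\max(2-12x,\,x)+\epsilon G(x)$. On $\E'$ we have $x/2\le f(0)-f(x)\le13x$, which gives the assumptions, and $f'\ge\frac12$ on $[\frac16,1]$. The number of UCB requests in the first $3^k$ iterations is bounded in terms of $k$. At each request, $\U-f=\sigma(\varsigma_M-Z)$ with $\sigma\le\epsilon$ and $Z$ standard normal. So, for small $\epsilon$, with probability greater than $\eta$ the event $\E'$ holds and all these requests satisfy $\U-f<3^{-k-1}/4$. Work on this event.

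Let $B=[\frac13,\frac23]$ and $J=[\frac23,1]$. A subcell of $B$ of depth at most $k+1$ has its center at least $3^{-k-1}/2$ to the left of $\frac23$. Any of these UCBs computed there is thus less than $f(\frac23)$.

The first two iterations divide $\Omega$ and $J$, and both increase $f^+$. We claim that each iteration $3\le t\le3^k$ increases $f^+$ and divides exactly the rightmost leaf of each occupied depth in $J$. Suppose that this holds before iteration $t$. Then the depths of the leaves are nondecreasing from left to right, and so are their true values. Hence the candidates are the rightmost leaves of the occupied depths, and the first is $B$. Fewer than $3^k$ cells of depth $k+1$ have been divided, so $J$ contains a leaf of depth at most $k+1$. Also, $\Xi=4t-3$ exceeds the depth of the tree. Screen therefore tests $B$ against a candidate in $J$, discards $B$, and ends. Each remaining candidate lies to the right of the shallower ones, so all of them are divided. The rightmost new center increases $f^+$, which proves the claim.

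If a depth in $J$ is occupied in one iteration, the next depth is occupied in the following one. So $\rho_1\le\dots\le\rho_t$ for $t=3^k$, and at the end of that iteration $N+N_{gp}=1+2t\bar\rho_t$. All evaluated points lie in $[\frac16,1]$, so $r_N\ge f(0)-f(1)\ge\frac12$. Now \eqref{eq:main} requires $\frac12\le\frac{39}2\,3^{k+2-3^k/C}$, which forces $3^k/C<k+6$.
\end{proof}

Finally, take $\epsilon=0$ in the last example, so that $\U=f$, and let Screen continue after a discard. Suppose that so far only the rightmost leaf has been divided in each iteration. Then every positive depth of the tree has a candidate, and each lies to the left of the next. All but the deepest are discarded, and again only the rightmost leaf is divided. The regret of this variant thus stays above $1$ forever.

\begin{thebibliography}{11}

\bibitem{defreitas}
N.~de Freitas, A.~J. Smola, and M.~Zoghi.
Exponential regret bounds for Gaussian process bandits with deterministic observations.
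In \emph{ICML}, 2012.

\bibitem{bamsoo}
Z.~Wang, B.~Shakibi, L.~Jin, and N.~de Freitas.
Bayesian multi-scale optimistic optimization.
In \emph{AISTATS}, 2014. arXiv:1402.7005.

\bibitem{imgpo}
K.~Kawaguchi, L.~P. Kaelbling, and T.~Lozano-P\'erez.
Bayesian optimization with exponential convergence.
In \emph{NIPS}, 2015. We refer to the version arXiv:1604.01348.

\bibitem{direct}
D.~R. Jones, C.~D. Perttunen, and B.~E. Stuckman.
Lipschitzian optimization without the Lipschitz constant.
\emph{Journal of Optimization Theory and Applications}, 79(1):157--181, 1993.

\bibitem{soo}
R.~Munos.
Optimistic optimization of a deterministic function without the knowledge of its smoothness.
In \emph{NIPS}, 2011.

\bibitem{boo}
H.~Tran-The, S.~Gupta, S.~Rana, and S.~Venkatesh.
Bayesian optimistic optimisation with exponentially decaying regret.
In \emph{ICML}, 2021. arXiv:2105.04332.

\bibitem{poo}
J.-B. Grill, M.~Valko, and R.~Munos.
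Black-box optimization of noisy functions with unknown smoothness.
In \emph{NIPS}, 2015.

\bibitem{sequool}
P.~L. Bartlett, V.~Gabillon, and M.~Valko.
A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption.
In \emph{ALT}, 2019. arXiv:1810.00997.

\bibitem{stosoo}
M.~Valko, A.~Carpentier, and R.~Munos.
Stochastic simultaneous optimistic optimization.
In \emph{ICML}, 2013. arXiv:2604.24537.

\bibitem{logo}
K.~Kawaguchi, Y.~Maruyama, and X.~Zheng.
Global continuous optimization with error bound and fast convergence.
\emph{Journal of Artificial Intelligence Research}, 56:153--195, 2016. arXiv:1607.04817.

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design.
In \emph{ICML}, 2010.

\end{thebibliography}
\end{document}
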